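\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb R}
\newcommand\ZZ{\mathbb Z}
\newcommand\EE{\mathbb E}
\newcommand\bA{\mathbf A}
\newcommand\bK{\mathbf K}
\newcommand\bW{\mathbf W}
\newcommand\one{\mathbf 1}
\newcommand\oO{\overline\Omega}
\newcommand\oL{\overline L}
\newcommand\mmse{\operatorname{mmse}}

\title[Exact Recovery with Arbitrary Noise Intensities]{Exact Recovery in Gaussian Mixture Models and Hypergraphs with Arbitrary Noise Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study community detection when each entry of the observation has its own Gaussian noise intensity, and ask when the union bound gives the threshold for exact recovery. For hypergraphs we prove that it gives the exact threshold under two order-of-magnitude conditions, with no assumption on the form of the most likely errors. This covers generic weight functions on every hypergraph with every choice of intensities, and all binary linear codes whose subcodes have diverging energy per bit. For an arbitrary Gaussian mixture model we prove that the worst-case union bound misses the critical noise variance by a factor of at most $2$. The factor $2$ is attained on a $3$-uniform hypergraph.
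\end{abstract}

\maketitle

\section{Introduction}

In community detection, $n$ vertices are divided into $k$ groups, and the division must be inferred from noisy observations. Exact recovery occurs if the whole division is found with probability tending to $1$. In the stochastic block model, its threshold is the point at which some single vertex becomes ambiguous even when all the other labels are known \cite{ABH,MNS,AS}; see \cite{Abbe} for a survey.

Li \cite{Li} introduced a very general Gaussian version of the problem. The mean of the observation is an arbitrary function of the community assignment, and every entry has its own noise intensity. Let $L(x,y)$ be the squared distance between the means of two assignments, measured in units of the noise. By the union bound, maximum likelihood estimation (MLE) recovers the true assignment $y$ if
\begin{equation}\label{ub}
\sum_{x\ne y}e^{-L(x,y)/8}\longrightarrow0 .
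\end{equation}
The converses in \cite{Li}, and their extension to dependent noise in \cite{LY}, are obtained from changes of one or two vertices. They match \eqref{ub} when such changes dominate the sum and are nearly independent. For general intensities neither property need hold: the likely errors may involve large, heavily overlapping sets of vertices. The subject of this paper is whether \eqref{ub} still locates the threshold. We prove three results.
\begin{enumerate}
\item On hypergraphs, \eqref{ub} gives the exact threshold under two conditions that involve only orders of magnitude (Theorem \ref{thB}). For a generic weight function no condition on the hypergraph, the intensities or $y$ is needed (Theorem \ref{thC}).
\item In every Gaussian mixture model, if the MLE succeeds uniformly in $y$, then \eqref{ub} holds with $8$ replaced by any positive number smaller than $4$. The same is true for the best possible estimator, with the sum replaced by an eigenvalue (Theorem \ref{thA}).
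\item The number $4$ is optimal, and neither condition in the first result can be removed (Section \ref{sec5}).
\end{enumerate}

We now describe the closest earlier work. Sharp thresholds with homogeneous noise are known for Gaussian mixtures \cite{CY} and for hypergraphs \cite{KBG,ALS}. Recovery on a given measurement graph was studied in \cite{ABBS}, and sharp thresholds for several geometric families appear in \cite{CKST,GGNW}. For an arbitrary finite set of Gaussian means, Krishnamurthy \cite{Kr} complemented \eqref{ub} by a Fano bound in which $8$ is replaced by a number smaller than $2$. A gap of the same size appears for lattices in \cite[Lemma 3.4]{CDLP}. In coding theory, the accuracy of the union bound has been studied for error exponents \cite{BM}, and weight distributions have been bounded in terms of decoding performance \cite{HSS}. Tillich and Z\'emor \cite{TZ} showed by Gaussian isoperimetry that the decoding error has a sharp transition, without locating it. We use isoperimetry in the same way. Our results concern statistical thresholds, and we make no claim about efficient algorithms.

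Both converses follow one plan. Choose a competitor $X$ of $y$ at random, with probability given by its term in a sum like \eqref{ub}. If $X$ itself can be decoded at signal-to-noise ratio $t$, then the noise can be coupled with $X$ so that their correlation is about $2H(X)/\sqrt t$, where $H$ is entropy. A large correlation forces the MLE to fail. In general one can take $t$ close to $1$, which yields the constant $4$. On a hypergraph, we add posterior samples of $X$ in the group $\ZZ_k^n$ to show that, near the threshold, $t$ can be taken close to $1/4$. This yields the constant $8$.

Section \ref{sec2} defines the models and states the theorems. Section \ref{sec3} treats general Gaussian mixture models, and Section \ref{sec4} treats hypergraphs. Section \ref{sec5} gives hypergraphs on which the union bound is not sharp. Appendix \ref{app} collects the facts on entropy that we use.

\section{Backgrounds and Main Results}\label{sec2}

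\subsection{Gaussian mixture model}

Let $\Omega$ be the set of community assignments $x:[n]\to[k]$. Given any function $\theta:\Omega\times[p]\times[k]\to\RR$, let $\bA_x$ be the $p\times n$ matrix with entries $\theta(x,i,x(j))$. When the true assignment is $y$, we observe
\[
\bK_y=\bA_y+\Sigma*\bW .
\]
Here $\Sigma$ is a known matrix of positive intensities, $*$ is the entrywise product, and $\bW$ has independent standard Gaussian entries. Let $\Phi$ be the entrywise reciprocal of $\Sigma$. With the Euclidean norm, put
\[
L(x,y)=\|\Phi*(\bA_x-\bA_y)\|^2,\qquad C(x)=\{x'\in\Omega:\bA_{x'}=\bA_x\}.
\]
Only the class $C(y)$ can be recovered. All the data may depend on $n$, and limits are taken as $n\to\infty$.

The sample space may be any subset of $\Omega$ meeting at least two classes, for instance the assignments with prescribed community sizes. Let $\oO$ be the set of classes it meets. We identify an assignment with its class when no confusion can arise. For $g:\oO\to\RR$ define
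\[
\hat y_g=\operatorname*{argmax}_{x\in\oO}\Big\{g(x)-\tfrac12\|\Phi*(\bK_y-\bA_x)\|^2\Big\}.
\]
Ties have probability zero. The MLE is $\hat y=\hat y_0$, and $\hat y_g$ is the Bayes estimator for the prior proportional to $e^g$. Let
\[
R_{\rm ML}=\max_{y\in\oO}\Pr(\hat y\ne y),\qquad R_*=\inf_{\tilde y}\max_{y\in\oO}\Pr(\tilde y\ne y),
\]
where the infimum is over all, possibly randomized, estimators. For $a>0$ put
\[
S_y(a)=\sum_{x\in\oO,\ x\ne y}e^{-aL(x,y)},\qquad S(a)=\max_{y\in\oO}S_y(a).
\]
Let $\rho(a)$ be the largest eigenvalue of the matrix $(e^{-aL(x,y)}\one_{x\ne y})_{x,y\in\oO}$.

\begin{theorem}\label{thA}
Let $\epsilon\in(0,1]$ and $a=(1+\epsilon)^2/4$. For every $n,k,p,\theta,\Sigma$ and every sample space,
\begin{align}
\min\Big\{\frac14,\ \frac{\epsilon}{25}\log\big(1+S(a)\big)\Big\}&\le R_{\rm ML}\le S(1/8),\label{A1}\\
\min\Big\{\frac14,\ \frac{\epsilon}{25}\log\big(1+\rho(a)\big)\Big\}&\le R_*\le \rho(1/8).\label{A2}
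\end{align}
Suppose moreover that $\epsilon$ is fixed and $\min_{x\ne y}L(x,y)\to\infty$. Then $\liminf S(a)>0$ implies $R_{\rm ML}\to1$, and $\liminf\rho(a)>0$ implies $R_*\to1$.
\end{theorem}

Theorem \ref{thA} is proved in Section \ref{sec3}. Examples \ref{exsq} and \ref{exlin} show that neither $1/8$ nor $1/4$ can be improved. The proof applies to any finite set of means, so it also covers dependent noise with a nonsingular covariance, after whitening.

The theorem also describes recovery under an arbitrary prior. If an estimator has average error $\delta\to0$, then by Markov's inequality its error is at most $\sqrt\delta$ on a set of prior mass at least $1-\sqrt\delta$. On this set $\rho(a)\to0$ for every $a>1/4$. Conversely, if $\rho(1/8)\to0$ on a set of prior mass $1-o(1)$, then exact recovery is possible.

\subsection{Hypergraphs}

Identify $[k]$ with $\ZZ_k$, so that $\Omega=\ZZ_k^n$ is a group, and take all of $\Omega$ as the sample space. Let $E\subseteq\bigcup_{s=s_1}^{s_2}[n]^s$ be any set of hyperedges, and let $\phi:\bigcup_{s=s_1}^{s_2}\ZZ_k^s\to\RR$ be nonconstant on each $\ZZ_k^s$. For $e=(v_1,\dots,v_s)$ write $x_e=(x(v_1),\dots,x(v_s))$. We observe
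\[
(\bK_y)_e=\phi(y_e)+\sigma_e\bW_e,\qquad e\in E,
\]
with arbitrary $\sigma_e>0$. Thus $L(x,y)=\sum_e\sigma_e^{-2}(\phi(x_e)-\phi(y_e))^2$.

Call $u\in\ZZ_k^s$ a \emph{period} if $\phi(c+u)=\phi(c)$ for all $c\in\ZZ_k^s$. The periods of a given length form a group. For $z\in\Omega$ and $F\subseteq E$ define
\[
T(z)=\{e\in E:z_e\text{ is not a period}\},\qquad G_F=\{z\in\Omega:T(z)\subseteq F\},\qquad N(F)=\frac{|G_F|}{|G_\emptyset|}.
\]
Adding $z$ to an assignment can change its mean only on $T(z)$. Each $G_F$ is a subgroup of $\Omega$. For a hyperedge $e$ of length $s$, and for $F\subseteq E$, put
\[
\ell_e=\sigma_e^{-2}\Big(\max_{\ZZ_k^s}\phi-\min_{\ZZ_k^s}\phi\Big)^2,\qquad \Lambda(F)=\sum_{e\in F}\ell_e .
\]
We always have
\begin{equation}\label{LLam}
L(y+z,y)\le\Lambda(T(z)).
\end{equation}
A bijection $\eta$ of $\ZZ_k$ is \emph{$\phi$-preserving} if $\phi(\eta(c_1),\dots,\eta(c_s))=\phi(c_1,\dots,c_s)$ for all tuples.

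\begin{assumption}\label{ass}
The numbers $B\ge1$ and $b>0$ satisfy the following.
\begin{enumerate}
\item There is a set $\Gamma$ of at most $B$ $\phi$-preserving bijections such that, for every $x\in\Omega$,
\[
\min_{\eta\in\Gamma}\Lambda\big(T(\eta\circ x-y)\big)\le B\,L(x,y).
\]
\item For every $F\subseteq E$ we have $b\log N(F)\le\Lambda(F)$.
\end{enumerate}
\end{assumption}

Part (1) says that \eqref{LLam} has the right order of magnitude, up to relabelling. Part (2) says that each degree of freedom receives a signal of order at least $b$.

\begin{theorem}\label{thB}
Suppose that Assumption \ref{ass} holds with $(\log b)/B\to\infty$, and let $\epsilon>0$ be fixed.
\begin{enumerate}
\item If $S_y(1/8)\to0$, then $\Pr(\hat y\in C(y))\to1$.
\item If $\liminf S_y\big((1+\epsilon)/8\big)>0$, then $\Pr(\hat y\in C(y))\to0$. The same holds for the Bayes estimator of $C(y)$ under the uniform prior on $\Omega$.
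\end{enumerate}
\end{theorem}

Here $k$, $s_2$ and $\phi$ may vary with $n$. If $y$ is uniform on $\Omega$ and the hypotheses of part (2) hold uniformly on a set of probability $1-o(1)$, then every estimator fails with probability tending to $1$.

For many weight functions the assumption takes care of itself.

\begin{theorem}\label{thC}
Fix $k,s_1,s_2,\phi$, and suppose that no nonzero period has a zero coordinate. Suppose also that one of the following holds.
\begin{enumerate}
\item[(a)] For tuples $c,c'$ of equal length, $\phi(c)=\phi(c')$ only if $c-c'$ is a period. In this case $E$, $\Sigma$ and $y$ are arbitrary.
\item[(b)] Whenever maps $f_1,\dots,f_s:\ZZ_k\to\ZZ_k$ satisfy $\phi(f_1(c_1),\dots,f_s(c_s))=\phi(c)$ for all $c$, each $f_r$ is a translation. In addition, for a fixed $\kappa>0$, the vertices can be partitioned into any number of cells so that:
\begin{itemize}
\item each community of $y$ occupies at least a fraction $\kappa$ of each cell;
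\item $E$ is a union of products $I_1\times\dots\times I_s$ of cells, and $\min\sigma_e\ge\kappa\max\sigma_e$ on each of these products.
\end{itemize}
\end{enumerate}
Then
\[
S_y(1/8)\to0\quad\Longrightarrow\quad\Pr(\hat y\in C(y))\to1\quad\Longrightarrow\quad S_y(a)\to0\ \text{ for every }a>1/8 .
\]
\end{theorem}

Case (a) includes every injective $\phi$, and every injective function of $(c_2-c_1,\dots,c_s-c_1)$. In case (b), the intensities on different products of cells are unrelated. Its conditions on $\phi$ hold for every symmetric $\phi$ that distinguishes multisets. When $k=2$, they hold for every symmetric $\phi$ other than a function of the parity of three or more labels, and in particular for the model of \cite{KBG}. Parities are covered by Theorem \ref{thB} with $B=1$.

Theorems \ref{thB} and \ref{thC} are proved in Section \ref{sec4}, where these examples are also checked.

\section{Community Detection on General Gaussian Mixture Models}\label{sec3}

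In this section we prove Theorem \ref{thA}. Write $\mu_x=\Phi*\bA_x$, so that the normalized observation is $\mu_y+\bW$. Let $\xi$ be a standard Gaussian variable and $Q(h)=\Pr(\xi>h)$.

Fix $g:\oO\to\RR$. For $y\in\oO$ define
\[
\Delta_y(w)=\max\Big\{0,\ \max_{x\ne y}\frac{\langle w,\mu_x-\mu_y\rangle-\frac12L(x,y)+g(x)-g(y)}{\sqrt{L(x,y)}}\Big\}.
\]
Almost surely, $\hat y_g=y$ if and only if $\Delta_y(\bW)=0$. For all $x\in\oO$ and all $w$,
\begin{equation}\label{margin}
\langle w,\mu_x-\mu_y\rangle\le\tfrac12L(x,y)+g(y)-g(x)+\sqrt{L(x,y)}\,\Delta_y(w).
\end{equation}

\begin{lemma}\label{iso}
Let $h\in\RR$. If $\Pr(\hat y_g\ne y)\le Q(h)$, then $\Delta_y(\bW)$ is stochastically dominated by $\Xi=\max\{\xi-h,0\}$.
\end{lemma}

\begin{proof}
The Gaussian isoperimetric inequality \cite{Bo} states that if a set has standard Gaussian measure at least $1-Q(h)$, then its $u$-neighbourhood has measure at least $1-Q(h+u)$. Apply it to $\{\Delta_y=0\}$. Since $\Delta_y$ is $1$-Lipschitz, we get $\Pr(\Delta_y(\bW)>u)\le Q(h+u)$ for $u\ge0$.
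\end{proof}

In the next two lemmas we assume that $\Pr(\hat y_g\ne y)\le Q(h)$ for \emph{every} $y\in\oO$. We put
\[
d=\min_{x\ne y}\sqrt{L(x,y)},\qquad \Psi=\EE\Big[\Xi^2\Big(1+\frac\Xi d\Big)\one_{\{\Xi\ge\epsilon d/2\}}\Big].
\]
For a random element $X$ of $\oO$, independent of $\bW$, let $Y_t=\sqrt t\,\mu_X+\bW$. The first lemma replaces Fano's inequality by a bound that does not involve $|\oO|$.

\begin{lemma}\label{fano}
For every law of $X$, we have $H(X\mid Y_{(1+\epsilon)^2})\le4\Psi/\epsilon$.
\end{lemma}

\begin{proof}
Let $v>0$ and $t=(1+v)^2$. Let $\tilde x$ maximize $(1+v)g(x)-\frac12\|Y_t-(1+v)\mu_x\|^2$. If $X=y$ and $\tilde x=x\ne y$, then
\[
\langle\bW,\mu_x-\mu_y\rangle\ge\tfrac{1+v}2L(x,y)+g(y)-g(x).
\]
By \eqref{margin}, this gives $d\le\sqrt{L(x,y)}\le2\Delta_y(\bW)/v$. By Lemma \ref{iso}, the minimum mean-square error of $\mu_X$ given $Y_t$ therefore satisfies
\[
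\mmse\big((1+v)^2\big)\le\EE L(\tilde x,X)\le4v^{-2}\,\EE\big[\Xi^2\one_{\{v\le2\Xi/d\}}\big].
\]
Now \eqref{immse} yields
\[
H(X\mid Y_{(1+\epsilon)^2})=\int_\epsilon^\infty(1+v)\mmse\big((1+v)^2\big)\,dv
\le4\,\EE\Big[\Xi^2\Big(\frac1\epsilon+\log\frac{2\Xi}{\epsilon d}\Big)\one_{\{\Xi\ge\epsilon d/2\}}\Big].
\]
The lemma follows from $\log u\le u/2$.
\end{proof}

\begin{lemma}\label{reverse}
For every $y\in\oO$,
\[
\log\sum_{x\in\oO}\exp\Big(-\frac{(1+\epsilon)^2}4L(x,y)+\frac{1+\epsilon}2\big(g(x)-g(y)\big)\Big)\le\frac{5\Psi}\epsilon .
\]
\end{lemma}

\begin{proof}
Let $X$ have law proportional to the terms of the sum, and let $t=(1+\epsilon)^2$. By Lemma \ref{couple}, we can couple $X$ with a standard Gaussian vector $Z$ so that
\[
I(X;Y_t)=\tfrac{1+\epsilon}2\,\EE\langle Z,\mu_X-\mu_y\rangle .
\]
Write $L=L(X,y)$ and $\Delta=\Delta_y(Z)$. Since $\sqrt L$ is either $0$ or at least $d$,
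\[
\sqrt L\,\Delta\le\frac\epsilon2L+\frac{\Delta^2}{2\epsilon}\one_{\{\Delta\ge\epsilon d/2\}}.
\]
Hence \eqref{margin} and Lemma \ref{iso} give
\[
I(X;Y_t)\le\frac{(1+\epsilon)^2}4\EE L+\frac{1+\epsilon}2\EE\big(g(y)-g(X)\big)+\frac{\Psi}{2\epsilon}.
\]
Adding the bound of Lemma \ref{fano}, we obtain
\[
H(X)-\frac{(1+\epsilon)^2}4\EE L+\frac{1+\epsilon}2\EE\big(g(X)-g(y)\big)\le\frac{5\Psi}\epsilon .
\]
By the equality case of \eqref{gibbs}, the left side is the logarithm in the statement.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thA}.}
The estimator $\hat y_g$ prefers $x$ to $y$ only if
\[
\langle\bW,\mu_x-\mu_y\rangle-\tfrac12L(x,y)+g(x)-g(y)\ge0 .
\]
Chernoff's bound with parameter $1/2$ therefore gives
\[
\Pr(\hat y_g\ne y)\le\sum_{x\ne y}e^{-L(x,y)/8}\,e^{(g(x)-g(y))/2}.
\]
Taking $g=0$ proves the upper bound in \eqref{A1}. Taking $e^{g/2}$ to be the positive eigenvector belonging to $\rho(1/8)$ proves the upper bound in \eqref{A2}.

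Next we note that $R_*$ is attained by some $\hat y_g$. By the minimax theorem for finitely many hypotheses, there is a minimax estimator that is Bayes for a least favourable prior. This prior charges every class, since a class of prior mass zero would have error probability $1$, whereas $R_*\le1-1/|\oO|$. The Bayes estimator is almost surely unique, so it equals $\hat y_g$ with $g$ the logarithm of the prior.

Apply Lemma \ref{reverse} with $g=0$, and then with this minimax $g$. Recall that a nonnegative matrix $M$ satisfying $Mu\le\lambda u$ for a positive vector $u$ has spectral radius at most $\lambda$. We obtain
\begin{equation}\label{both}
\log(1+S(a))\le\frac{5\Psi}\epsilon\ \text{ if }R_{\rm ML}\le Q(h),\qquad
\log(1+\rho(a))\le\frac{5\Psi}\epsilon\ \text{ if }R_*\le Q(h).
\end{equation}

Suppose that the risk in question equals $Q(h)\le1/4$. Testing between two means at distance $d$ has minimax error $Q(d/2)$, so $d\ge2h>4/3$. Also $Q(h+u)\le Q(h)e^{-u^2/2}$ for $u\ge0$. This gives $\EE\Xi^2\le2Q(h)$ and $\EE\Xi^3\le4Q(h)$. Hence $\Psi\le5Q(h)$, and the lower bounds follow from \eqref{both}.

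Finally, suppose that $d\to\infty$ and that the risk stays bounded away from $1$ along a subsequence. Then \eqref{both} applies with a fixed $h$, and $\Psi\to0$. Thus $S(a)$, respectively $\rho(a)$, tends to $0$ along that subsequence. This proves the last statement. \hfill$\Box$

\section{Community Detection on $k$-Community Hypergraphs}\label{sec4}

In this section we prove Theorems \ref{thB} and \ref{thC}. Part (1) of Theorem \ref{thB} is the union bound. We therefore assume the hypothesis of part (2). We may take $\epsilon\le1$ and $n$ large.

Let $G=\Omega/G_\emptyset$. The set $T(z)$ and the quantities
\[
D_e(z)=\frac{\phi(y_e+z_e)-\phi(y_e)}{\sigma_e},\qquad L(z)=\|D(z)\|^2=L(y+z,y)
\]
depend only on the image of $z$ in $G$. We have $D_e(z)^2\le\ell_e\one_{\{e\in T(z)\}}$, and $N(F)$ is the number of $z\in G$ with $T(z)\subseteq F$. Let
\[
\mathcal G=\{z\in G\setminus\{0\}:\Lambda(T(z))\le B\,L(z)\}.
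\]
Assumption \ref{ass}(1) provides a map $x\mapsto\eta\circ x$, with $\eta\in\Gamma$ depending on $x$, such that $\eta\circ x-y$ represents an element of $\mathcal G\cup\{0\}$. This map preserves classes and is at most $B$-to-one. Hence, for all $a>0$,
\begin{equation}\label{sums}
S_y(a)\le\sum_{z\in\mathcal G}e^{-aL(z)},\qquad \sum_{z\in G}e^{-aL(z)}\le B\Big(1+\sum_{z\in\mathcal G}e^{-aL(z)}\Big).
\end{equation}
For $z\in\mathcal G$ we have $N(T(z))\ge2$, so Assumption \ref{ass}(2) gives
\begin{equation}\label{Lmin}
L(z)\ge\frac{b\log2}B\longrightarrow\infty .
\end{equation}
By \eqref{sums}, \eqref{Lmin} and the hypothesis, $\sum_{z\in\mathcal G}e^{-(1+\epsilon/2)L(z)/8}\to\infty$. We can therefore fix $a$ such that
\begin{equation}\label{crit}
\sum_{z\in\mathcal G}e^{-aL(z)}=1,\qquad a\ge\frac{1+\epsilon/2}8 .
\end{equation}
Let $\nu$ be the probability measure $e^{-aL(z)}$ on $\mathcal G$. Let $X$ have law $\nu$, and put $\oL=\EE L(X)$. Then
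\begin{equation}\label{nu}
H(X)=a\oL,\qquad\EE\Lambda(T(X))\le B\oL,\qquad\sum_{z\in G}e^{-aL(z)}\le2B .
\end{equation}

We first turn the last bound, which counts single errors, into a bound that counts tuples of errors. The process in the proof is a form of the random contraction used to count cuts and codewords in \cite{Ka,KPS}.

\begin{lemma}\label{count}
For every $U\subseteq E$ and every integer $1\le j\le1+ab/2$,
\[
\sum_{z_1,\dots,z_j\in G}\exp\Big(-2a\Lambda\Big(\bigcup_{i}T(z_i)\setminus U\Big)\Big)\le2B\exp\Big(\frac{4j\Lambda(U)}b\Big).
\]
\end{lemma}

\begin{proof}
Delete the hyperedges independently, each $e$ at an exponential time of rate $\ell_e$. Let $E_\tau$ be the set remaining at time $\tau$, so that $\Pr(F\subseteq E_\tau)=e^{-\tau\Lambda(F)}$. By \eqref{LLam} and \eqref{nu},
\[
\EE N(E_a)=\sum_{z\in G}e^{-a\Lambda(T(z))}\le2B .
\]
Suppose that $E_\tau=F$, and let $F'=\bigcup_{z\in G_F}T(z)$. Then $G_{F'}=G_F$, so $\Lambda(F')\ge b\log N(F)$. Deleting a hyperedge of $F'$ replaces $G_F$ by a proper subgroup, and so divides $N$ by at least $2$. Other deletions do not change $N$.

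For $\tau\ge a$ put $r=r(\tau)=1+b(\tau-a)/2\ge1$. Then
\[
\frac d{d\tau}\EE N(E_\tau)^{r}\le\EE\Big[N(E_\tau)^r\log N(E_\tau)\Big(\frac b2-b(1-2^{-r})\Big)\Big]\le0 .
\]
Hence $\EE N(E_{2a})^q\le2B$, where $q=1+ab/2$.

Conditioned on containing $U$, the set $E_{2a}$ has the law of $E_{2a}\cup U$. Therefore $\EE N(E_{2a}\cup U)^q\le2Be^{2a\Lambda(U)}$. The sum in the lemma equals $\EE N(E_{2a}\cup U)^j$. By Jensen's inequality it is at most $(2Be^{2a\Lambda(U)})^{j/q}$, and $2a/q\le4/b$.
\end{proof}

Given $z_1,\dots,z_j\in G$, let $F$ be the set of hyperedges that lie in at least two of the sets $T(z_i)$. Define $V\in\RR^E$ by
\begin{equation}\label{V}
V_e=\sum_{i=1}^jD_e(z_i)\prod_{i'\ne i}\one_{\{e\notin T(z_{i'})\}}.
\end{equation}
Thus $V$ collects the parts of the errors that are not shared.

\begin{lemma}\label{tuple}
Let $j\le1+ab/2$. Let $z_1,\dots,z_j$ each have law $\nu$, with any dependence between them. Then
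\[
H(z_1,\dots,z_j)\le a\,\EE\|V\|^2+3a\,\EE\Lambda(F)+\frac{4j^2B\oL}b+2\log(2B).
\]
\end{lemma}

\begin{proof}
Let $z=z_1+\dots+z_j$. If $e\notin F$, then all but at most one of the tuples $(z_i)_e$ are periods. In that case $D_e(z)=V_e$, and $e\in T(z)$ if and only if $e\in\bigcup_iT(z_i)$. Consequently
\[
L(z)\le\|V\|^2+\Lambda(F),\qquad\bigcup_iT(z_i)\setminus T(z)\subseteq F .
\]
By \eqref{gibbs} and \eqref{nu},
\[
H(z)\le a\,\EE\|V\|^2+a\,\EE\Lambda(F)+\log(2B).
\]
Now apply \eqref{gibbs} conditionally on $z$, using Lemma \ref{count} with $U=T(z)$. This gives
\[
H(z_1,\dots,z_j\mid z)\le2a\,\EE\Lambda(F)+\log(2B)+\frac{4j}b\EE\Lambda(T(z)).
\]
Since $T(z)\subseteq\bigcup_iT(z_i)$, we have $\EE\Lambda(T(z))\le jB\oL$. Adding the two entropy bounds proves the lemma.
\end{proof}

The next lemma is the main step. Observing $\sqrt t\,D(X)$ in standard Gaussian noise gives information at most $t\oL/2$, so $X$ cannot be decoded when $t$ is below $2a$. We show that slightly above $2a$ almost all of its entropy is revealed.

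\begin{lemma}\label{decode}
Let $t=2a(1+\epsilon/4)$ and $Y=\sqrt t\,D(X)+\bW$, with $\bW$ independent of $X$. Then $H(X\mid Y)=o(a\oL)$.
\end{lemma}

\begin{proof}
Write $[f]$ for the mean of $f$ under the posterior law of $X$ given $Y$. This law is proportional to $\nu(z)\exp(\sqrt t\langle Y,D(z)\rangle-tL(z)/2)$. Let $m_e$ be the posterior probability that $e\in T(X)$.

Fix $j\le1+ab/2$. Given $(X,\bW)$, draw $z_1,\dots,z_j$ independently from the posterior. Each $z_i$ has law $\nu$. Put
\[
H_j=H(z_1,\dots,z_j),\qquad P_j=\EE\|V\|^2,\qquad M_j=\sum_e\ell_e\,\EE\min\{1,j^2m_e^2\}.
\]
Then
\begin{equation}\label{basic}
jH(X\mid Y)=H(z_1,\dots,z_j\mid Y)\le H_j,\qquad\EE\Lambda(F)\le M_j .
\end{equation}

We compute $\EE\langle\bW,V\rangle$ by Gaussian integration by parts, as is usual for replicas in spin glass theory \cite{Ta}. By \eqref{V},
\[
\EE(V_e\mid X,\bW)=j[D_e](1-m_e)^{j-1},\qquad\EE(V_e^2\mid X,\bW)=j[D_e^2](1-m_e)^{j-1}.
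\]
We have $\partial[f]/\partial\bW_e=\sqrt t\,([fD_e]-[f][D_e])$. Since $D_e(z)=0$ unless $e\in T(z)$, this gives $\partial m_e/\partial\bW_e=\sqrt t\,(1-m_e)[D_e]$. Hence
\[
\EE(\bW_eV_e)=\sqrt t\;\EE\Big((1-m_e)^{j-1}\big(j[D_e^2]-j^2[D_e]^2\big)\Big).
\]
Moreover $[D_e]^2\le\ell_em_e^2$, and for $m\in[0,1]$ we have
\[
j^2m^2(1-m)^{j-1}\le2\binom{j+1}2m^2(1-m)^{j-1}\le2 .
\]
Summing over $e$, we get
\[
\EE\langle\bW,V\rangle\ge\sqrt t\,(P_j-2M_j).
\]
On the other hand, Lemma \ref{dv} applied to $\sqrt t\,V$ gives $\sqrt t\,\EE\langle\bW,V\rangle\le H_j+tP_j/2$. Thus $tP_j/2\le H_j+2tM_j$, that is,
\[
aP_j\le\frac{H_j}{1+\epsilon/4}+4aM_j .
\]
Insert this in Lemma \ref{tuple} and solve for $H_j$. Together with \eqref{basic}, this yields
\begin{equation}\label{key}
H(X\mid Y)\le\frac{H_j}j\le\frac5\epsilon\Big(\frac{7aM_j}j+\frac{4jB\oL}b+2\log(2B)\Big).
\end{equation}

It remains to choose $j$. For $m\in[0,1]$, splitting the sum at $2^im=1$ shows that $\sum_{i\ge0}2^{-i}\min\{1,4^im^2\}\le4m$. Therefore
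\[
\sum_{i\ge0}2^{-i}M_{2^i}\le4\sum_e\ell_e\,\EE m_e=4\,\EE\Lambda(T(X))\le4B\oL .
\]
Let $J=\lfloor\frac12\log_2b\rfloor$. Some $j\in\{1,2,4,\dots,2^{J-1}\}$ satisfies $M_j/j\le4B\oL/J$. Since $a\ge1/8$, we have $j\le\sqrt b\le1+ab/2$ for large $n$. So \eqref{key} gives
\[
\frac{H(X\mid Y)}{a\oL}\le\frac5\epsilon\Big(\frac{28B}J+\frac{32B}{\sqrt b}+\frac{16\log(2B)}{\oL}\Big).
\]
This tends to $0$, by \eqref{Lmin} and $B=o(\log b)$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thB}.}
The two estimators in part (2) are $\hat y_g$ with $g=0$ and with $g(x)=\log|C(x)|$. Every class has at least $|G_\emptyset|$ elements. Assumption \ref{ass}(1), applied to $x\in C(y)$, shows that $|C(y)|\le B|G_\emptyset|$. So in both cases $g(y)-g(x)\le\log B$ for all $x$.

Suppose that $\Pr(\hat y_g\in C(y))$ is bounded away from $0$ along a subsequence. By Lemma \ref{iso}, $\EE\Delta_y(\bW)^2$ is bounded along it. For any coupling of $X$ with a standard Gaussian vector $Z$, inequality \eqref{margin} and the Cauchy--Schwarz inequality give
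\[
\EE\langle Z,D(X)\rangle\le\frac{\oL}2+\log B+O\big(\oL^{1/2}\big)=(1+o(1))\frac{\oL}2,
\]
where the last step uses \eqref{Lmin}. However, by Lemma \ref{decode} and \eqref{nu}, we have $I(X;Y)=(1-o(1))a\oL$. Lemma \ref{couple} then provides a coupling with
\[
\EE\langle Z,D(X)\rangle=\frac{2I(X;Y)}{\sqrt t}=(1-o(1))\,\oL\sqrt{\frac{2a}{1+\epsilon/4}}\ge(1-o(1))\frac{\oL}2\sqrt{\frac{1+\epsilon/2}{1+\epsilon/4}},
\]
by \eqref{crit}. This is a contradiction. \hfill$\Box$

\subsection{Examples of Assumption \ref{ass}}

\begin{lemma}\label{rigid}
Suppose that no nonzero period has a zero coordinate. Then Assumption \ref{ass}(2) holds with $b=\Lambda_0/(s_2\log k)$, where $\Lambda_0=\min_{z\notin G_\emptyset}\Lambda(T(z))$.
\end{lemma}

\begin{proof}
Let $K$ range over the connected components of the hypergraph $([n],E\setminus F)$. The group $G_F$ is the direct sum of its subgroups $G_{F,K}$ of elements supported on $K$. An element of $G_{F,K}$ that vanishes at one vertex of $K$ vanishes on all of $K$, by the hypothesis on periods. So $|G_{F,K}|\le k$.

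If $G_{F,K}\not\subseteq G_\emptyset$, then the hyperedges of $F$ that meet $K$ have total weight at least $\Lambda_0$. A hyperedge meets at most $s_2$ components, so there are at most $s_2\Lambda(F)/\Lambda_0$ such $K$. Hence $\log N(F)\le s_2\Lambda(F)\log k/\Lambda_0$.
\end{proof}

\begin{lemma}\label{cells}
Fix $k,s_1,s_2,\phi$. Under condition (a) or (b) of Theorem \ref{thC}, Assumption \ref{ass}(1) holds with $\Gamma=\{\mathrm{id}\}$ and with $B$ independent of $n$.
\end{lemma}

\begin{proof}
There is $\gamma>0$, depending only on $\phi$, such that each $e$ with $\phi(x_e)\ne\phi(y_e)$ contributes at least $\gamma\ell_e$ to $L(x,y)$. Under (a) every $e\in T(x-y)$ has this property, so we may take $B=1/\gamma$.

Under (b), fix $x$ and a product $I_1\times\dots\times I_s\subseteq E$. For each $r\le s$ and $c\in\ZZ_k$, choose independently a uniform vertex $v_{r,c}\in I_r\cap y^{-1}(c)$, and put $f_r(c)=x(v_{r,c})$. Choose also, independently, the label $c_r$ under $y$ of a uniform vertex of $I_r$. Then $e=(v_{1,c_1},\dots,v_{s,c_s})$ is uniform in the product, with $y_e=(c_r)_r$ and $x_e=(f_r(c_r))_r$.

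Let $\pi$ be the probability that $(f_1,\dots,f_s)$ does not leave $\phi$ invariant. If it does leave $\phi$ invariant, then it is the translation by a period, and $e\notin T(x-y)$. If it does not, then $\phi(x_e)\ne\phi(y_e)$ with conditional probability at least $\kappa^s$. Thus
\[
\Pr\big(e\in T(x-y)\big)\le\pi\le\kappa^{-s}\Pr\big(\phi(x_e)\ne\phi(y_e)\big).
\]
The weights $\ell_e$ vary by a factor of at most $\kappa^{-2}$ on the product. Summing over products, we may take $B=\gamma^{-1}\kappa^{-s_2-2}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thC}.}
The first implication is the union bound. Suppose that $\Pr(\hat y\in C(y))\to1$. A given $x\notin C(y)$ is preferred to $y$ with probability $Q(\sqrt{L(x,y)}/2)$, so $\min_{x\notin C(y)}L(x,y)\to\infty$. By Lemma \ref{cells}, $y+z\notin C(y)$ whenever $z\notin G_\emptyset$. Hence $\Lambda_0\to\infty$ by \eqref{LLam}.

By Lemmas \ref{rigid} and \ref{cells}, Assumption \ref{ass} holds with $B$ bounded and $b\to\infty$. Theorem \ref{thB}(2), applied along subsequences, shows that $S_y(a)\to0$ for every $a>1/8$. \hfill$\Box$

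\begin{example}[Symmetric weights]
Let $\phi$ be symmetric in its arguments. Suppose first that it distinguishes multisets. Evaluating on constant tuples shows that the only maps $f_1,\dots,f_s$ leaving $\phi$ invariant are identities. In particular there is no nonzero period.

Suppose instead that $k=2$. Then $\phi$ depends on each argument, so no $f_r$ can be constant, and each $f_r$ is a translation. If some period is a nonconstant tuple, then by symmetry every tuple of even weight is a period. In that case $s\ge3$ and $\phi$ is a function of the parity. This proves the claims made after Theorem \ref{thC}.
\end{example}

\begin{example}[Equality weights]
Fix $k$ and $s=s_1=s_2\ge2$, and let $\phi$ be the indicator that all labels agree. For $k\ge3$ this $\phi$ has symmetries that are not translations, so Theorem \ref{thC} does not apply. Theorem \ref{thB} still applies in the dense setting: let $E=[n]^s$, let the intensities have bounded ratios, and let each community have at least $\kappa n$ vertices. Take $\Gamma$ to be the set of all bijections.

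Given $x$, let $w(i)$ be its most frequent label on community $i$. Let $h$ be the number of vertices with $x(v)\ne w(y(v))$. If $w$ is a bijection, then $\phi(x_e)\ne\phi(y_e)$ on at least $h(\kappa n/k)^{s-1}$ hyperedges, while $|T(w^{-1}\circ x-y)|\le shn^{s-1}$. Otherwise $\phi(x_e)\ne\phi(y_e)$ on at least $(\kappa n/k)^s$ hyperedges. So Assumption \ref{ass}(1) holds with $B$ bounded.

The periods are the constant tuples, and $|T(z)|\ge n^{s-1}$ for nonconstant $z$. By Lemma \ref{rigid}, we may take $b$ of order $n^{s-1}\min_e\sigma_e^{-2}$.
\end{example}

\subsection{Examples of Theorem \ref{thB}}

\begin{example}[Linear codes]\label{excode}
Let $k=2$, and let $\phi(c)\in\{0,1\}$ be the parity of $c_1+\dots+c_s$. The vectors $\bA_x$ form a binary linear code. Since $s_2$ is unrestricted, every such code arises, after merging repeated coordinates and discarding zero ones.

Equality holds in \eqref{LLam}, so $B=1$. The best $b$ is the minimum of $\Lambda(\operatorname{supp}U)/\log|U|$ over all nonzero subcodes $U$. Up to a constant factor, this is the least energy per information bit of a subcode. Thus, whenever this energy diverges, the weight enumerator determines the exact decoding threshold on the Gaussian channel, whatever the length and structure of the code.
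\end{example}

\begin{example}[Extended errors]\label{exsq}
In Example \ref{excode}, let the vertices be the $n=m^2$ points of a discrete torus. Let $E$ consist of the $n$ unit squares, with $\sigma_e^{-2}=\lambda\log n$ for a fixed $\lambda>0$.

The sets $T(z)$ are the sets of squares that meet every row and column evenly. These correspond to the edge-disjoint unions of cycles in $K_{m,m}$. With $u=n^{-a\lambda}$, it follows that
\[
\binom m2^2u^4\le S_y(a)\le\exp\Big(\sum_{r\ge2}(mu)^{2r}\Big)-1 .
\]
Since $N(F)\le2^{|F|}$, we may take $b=\lambda\log n/\log2$. By Theorem \ref{thB}, the threshold for recovering $C(y)$ is $\lambda=4$. The dominant errors are rectangles with sides of order $m$; changes of one vertex would suggest $\lambda=2$.

Here $\rho=S=S_y$. So the constant $1/8$ in Theorem \ref{thA} cannot be increased.
\end{example}

\section{Hypergraphs on Which the Union Bound Is Not Sharp}\label{sec5}

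In this section we show that the constant $1/4$ in Theorem \ref{thA} is optimal, and that both parts of Assumption \ref{ass} are needed.

Both examples contain a set of $n$ assignments, including $y$, any two of which satisfy $L(x,x')=\lambda\log n$. On this set the variables $\langle\bW,\mu_x-\mu_y\rangle$ have the same joint law as $\sqrt{(\lambda/2)\log n}\,(\xi_x-\xi_y)$, where the $\xi_x$ are independent standard Gaussians. The probability that one of these assignments is preferred to $y$ is therefore
\begin{equation}\label{simplex}
\Pr\Big(\max_{x\ne y}\xi_x-\xi_y\ge\sqrt{(\lambda/2)\log n}\Big).
\end{equation}
This tends to $0$ when $\lambda>4$. Yet these assignments contribute $(n-1)n^{-a\lambda}$ to $S_y(a)$, so the union bound requires $\lambda>8$.

\begin{example}\label{exlin}
Let the vertices be the $n=2^m$ points of $\ZZ_2^m$. Take $k=2$ and $E=[n]^3$, and let $\phi$ be the parity. Put
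\[
\sigma_{(u,v,w)}^{-2}=\begin{cases}1&\text{if }u+v+w=0,\\ 2\lambda n^{-3}\log n&\text{otherwise.}\end{cases}
\]
A nonzero linear map $z:\ZZ_2^m\to\ZZ_2$ has odd parity on exactly $n^3/2$ triples, none of which sums to zero. So the $n$ assignments $y+z$ with $z$ linear form a set of the kind described above.

Now let $z$ be at Hamming distance $h\ge1$ from the linear maps, and let $f=(-1)^z$. By the Fourier analysis of the linearity test \cite{BCHKS}, the fraction of the $n^2$ zero-sum triples on which $z$ is odd equals
\[
\frac12\Big(1-\sum_\chi\hat f(\chi)^3\Big)\ge\frac12\Big(1-\max_\chi\hat f(\chi)\Big)=\frac hn .
\]
Thus $L(y+z,y)\ge hn$. For fixed $a>0$, all nonlinear $z$ together contribute at most $n\sum_{h\ge1}n^he^{-ahn}=o(1)$ to $S_y(a)$. By \eqref{simplex},
\[
R_{\rm ML}\to0\quad\text{if }\lambda>4,\qquad\text{while}\qquad S(a)=\rho(a)=(n-1)n^{-a\lambda}+o(1).
\]
Given $a<1/4$, choose $4<\lambda<1/a$. Then exact recovery occurs although $S(a)=\rho(a)\to\infty$. Hence $1/4$ cannot be decreased in Theorem \ref{thA}.

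In this example $B=1$ and $\min_{x\ne y}L(x,y)\to\infty$, but $b\le2\lambda$. So Assumption \ref{ass}(2) cannot be replaced by a condition on the minimum distance.
\end{example}

\begin{example}
Take labels in $\{0,1\}$, $E=[n]^2$ and $\phi(c_1,c_2)=c_1c_2$. Let $y$ take the value $1$ at exactly one vertex. Put $\sigma_{(v,v)}^{-2}=(\lambda/2)\log n$, and $\sigma_{(u,v)}^{-2}=n$ for $u\ne v$.

The $n$ assignments with a single $1$ form a set of the kind described above. An assignment with $h\ge2$ ones has $L(x,y)\ge hn$, and $L(0,y)\to\infty$. So exact recovery occurs for $\lambda>4$, while the union bound requires $\lambda>8$.

There is no nonzero period, and $\Lambda_0\ge n$. By Lemma \ref{rigid}, Assumption \ref{ass}(2) holds with $b\to\infty$. Hence Assumption \ref{ass}(1) cannot be dropped either.
\end{example}

\appendix

\section{Entropy and Gaussian Random Variables}\label{app}

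The facts in this appendix are standard or follow quickly from standard ones. We write $H$ for entropy and $I$ for mutual information, in natural units. If $X$ takes values in a finite set and $f$ is a real function on that set, then
\begin{equation}\label{gibbs}
H(X)\le\EE f(X)+\log\sum_xe^{-f(x)}.
\end{equation}
Equality holds when the law of $X$ is proportional to $e^{-f}$.

Let $D(X)$ be a vector-valued function of $X$, and let $Y_t=\sqrt t\,D(X)+\bW$, with $\bW$ an independent standard Gaussian vector. Put $\mmse(t)=\EE\|D(X)-\EE(D(X)\mid Y_t)\|^2$. The I--MMSE formula \cite{Du,GSV} is the first of the identities
\begin{equation}\label{immse}
I(X;Y_t)=\frac12\int_0^t\mmse(\tau)\,d\tau,\qquad H(X\mid Y_t)=\frac12\int_t^\infty\mmse(\tau)\,d\tau .
\end{equation}
The second holds when $D$ is injective, since then $I(X;Y_t)\to H(X)$ as $t\to\infty$.

\begin{lemma}\label{couple}
For every $t>0$, there is a coupling of $X$ with a standard Gaussian vector $Z$ such that
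\[
\sqrt t\;\EE\langle Z,D(X)\rangle=2I(X;Y_t).
\]
\end{lemma}

\begin{proof}
Let $\beta$ be a standard Brownian motion independent of $X$, and put $U_\tau=\tau D(X)+\beta_\tau$. Let $\widehat D_\tau$ be the conditional mean of $D(X)$ given the path of $U$ up to time $\tau$. The endpoint $U_\tau$ is a sufficient statistic for $X$, so $\EE\|D(X)-\widehat D_\tau\|^2=\mmse(\tau)$.

The innovation process
\[
\tilde\beta_t=U_t-\int_0^t\widehat D_\tau\,d\tau=\beta_t+\int_0^t\big(D(X)-\widehat D_\tau\big)\,d\tau
\]
is a continuous martingale in the filtration of $U$, with the same quadratic variation as $\beta$. By L\'evy's theorem it is a standard Brownian motion; see \cite[Chapter 7]{LS}. Take $Z=\tilde\beta_t/\sqrt t$. By \eqref{immse},
\[
\sqrt t\;\EE\langle Z,D(X)\rangle=\int_0^t\EE\big\langle D(X)-\widehat D_\tau,D(X)\big\rangle\,d\tau=\int_0^t\mmse(\tau)\,d\tau=2I(X;Y_t).\qedhere
\]
\end{proof}

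See \cite{Zh} for related comparisons between mutual information and optimal Gaussian couplings.

\begin{lemma}\label{dv}
Let $V$ be a random vector with finitely many values, coupled in any way with a standard Gaussian vector $\bW$. Then $\EE\langle\bW,V\rangle\le H(V)+\frac12\EE\|V\|^2$.
\end{lemma}

\begin{proof}
Let $\pi$ be the law of $V$. Then
\[
\EE\Big(\pi(V)e^{\langle\bW,V\rangle-\|V\|^2/2}\Big)\le\sum_v\pi(v)\,\EE e^{\langle\bW,v\rangle-\|v\|^2/2}=1 .
\]
The lemma follows from Jensen's inequality.
\end{proof}

\end{document}
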